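\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\wto}{\rightharpoonup}
\newcommand{\sA}{\mathscr A}
\newcommand{\sE}{\mathscr E}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sK}{\mathscr K}
\newcommand{\sL}{\mathscr L}
\newcommand{\sM}{\mathscr M}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Gr}{Gr}

\title[Evolution multivalued quasi-variational inequalities]{Evolution multivalued quasi-variational inequalities with Mosco continuous constraints containing a common ball: a short proof of existence and compactness}
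\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Zeng and R\u adulescu on the nonemptiness and compactness of the solution set of a coercive evolution quasi-variational inequality with a multivalued feedback term. As in their work, the feedback acts through a compact map and obeys a smallness condition, and the constraint sets contain a common ball. We also assume the lower Mosco condition on the constraints, which their proof invokes but their list of hypotheses omits; a one-dimensional example shows that the statement is false without it. The solution set is identified with the intersection of a single Knaster--Kuratowski--Mazurkiewicz (KKM) family of weakly compact sets, so that existence and weak compactness are obtained together. Beyond basic functional analysis, only the KKM lemma and the sum rule for convex subdifferentials are used.
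\end{abstract}

\maketitle

\section{Introduction}

The existence theory of variational inequalities, as founded by Hartman--Stampacchia~\cite{HS} and Lions--Stampacchia~\cite{LS}, deals with a constraint set that is known in advance. In a quasi-variational inequality this set depends on the unknown. The usual remedy is to freeze the dependence, solve the resulting variational inequality, and look for a fixed point of the solution map. Mig\'orski--Yao--Zeng~\cite{MYZ}, for instance, treat elliptic problems by the Kakutani--Fan--Glicksberg theorem. A solution map can be avoided in some stationary situations. Kanzow--Steck~\cite{KS} combine a minimax inequality with penalization when the constraint sets lie in a weakly compact set, and Cotrina--Hantoute--Svensson~\cite{CHS} truncate coercive quasi-equilibrium problems in $\mathbb R^n$ to large balls. On the evolution side, Chadli--Ansari--Yao~\cite{CAY} study nonlinear equations through equilibrium problems, and Peng--Yang--Liu--Mig\'orski~\cite{PYLM} consider solvability and inverse problems for quasi-variational hemivariational inequalities.

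Extending earlier work of Khan, Mig\'orski and Zeng (see the account in~\cite{ZR}), Zeng--R\u adulescu~\cite{ZR} introduced the following problem.

\begin{problem}\label{P}
For $\sE\in X^*$, find $x\in\sM(x)\cap D(\sL)$ and $\xi\in\sG(\gamma x)$ satisfying
\begin{equation}\label{QVI}
\langle\sL x+\sF(x)-\sE,y-x\rangle_X+\langle\xi,\gamma(y-x)\rangle_Y\ge\Psi(x,x)-\Psi(x,y)
\end{equation}
for every $y\in\sM(x)\cap D(\sL)$.
\end{problem}

\noindent Throughout, $X$ and $Y$ are real, separable and reflexive Banach spaces. The operator $\sL$ is linear and maximal monotone (typically a time derivative), $\sF$ is monotone, $\sG$ is a multivalued feedback acting through a linear map $\gamma$, and $\Psi$ is convex in its second variable. By the \emph{solution set} we mean the set of those $x$ for which a suitable $\xi$ exists.

The main theorem of~\cite{ZR}, Theorem~2.2 there, asserts under the hypotheses recalled in Section~\ref{S2} that the solution set is nonempty and weakly compact for the graph norm of $\sL$, and that it is compact in $X$ if $\sF$ has an $(S_+)$-property. One point about the statement must be made at once. Its proof in~\cite{ZR} appeals to a condition called H($\sM$)(ii), the lower half of the Mosco continuity of $\sM$, which is missing from the printed hypothesis H($\sM$). Without it the theorem is false (Remark~\ref{R1}). We prove all conclusions of the theorem with this condition restored and with no other additional assumption.

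The proof in~\cite{ZR} solves a frozen problem by sum and surjectivity theorems for maximal monotone operators. For strictly monotone $\sF$, it then bounds the solution map, constructs an invariant set, checks that the graph is closed and applies Kluge's fixed point theorem. A regularization removes strict monotonicity, and weak compactness is proved separately.

Our proof needs no frozen problem, solution map, invariant set or regularization, and no existence theorem for monotone operators. It rests on two observations.
\begin{itemize}
\item If the bounds $\|x\|_X\le R$ and $\|\sL x\|_{X^*}\le R$ are imposed on the unknown and on the test elements, the whole problem, including the moving constraint and the feedback, is solved by one application of the KKM lemma.
\item For large $R$ these bounds have no effect. For the first bound this is coercivity. For the second, no coercivity is available, but the Lagrange multiplier vanishes by the definition of maximal monotonicity.
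\end{itemize}

Several ingredients are classical. Truncation to a large ball goes back to~\cite{HS}, and we use Minty's linearization~\cite{Minty}. Our KKM sets adapt a device from the theory of abstract economies with open lower sections; see Yannelis--Prabhakar~\cite{YP}, and \cite[Theorem~3.1]{CHS} for a close finite-dimensional relative. The bound on $\sL x$ is a constrained counterpart of elliptic regularization (Lions~\cite[Chapter~3]{Lions}), with the advantage that no limit in the parameter is taken. The multiplier vanishes because the adjoint of $\sL$ is monotone, a fact due to Br\'ezis~\cite{Brezis} whose short proof we include. The use of the common ball to bound a dual norm is taken from~\cite{ZR}. What is new, as far as we know, is the combination of these ideas into a direct proof.

We now fix notation and state the two results that we quote. Strong and weak convergence are written $\to$ and $\wto$. The closed ball of radius $r$ about the origin of a Banach space $V$ is $B_V(r)$. The function $I_D$ equals $0$ on $D$ and $+\infty$ elsewhere, and $\partial$ is the convex subdifferential. Interiors of subsets of $X$ refer to the norm of $X$. A map is called bounded if it is bounded on bounded sets. The first result is the Moreau--Rockafellar sum rule, a form of the Hahn--Banach theorem \cite[Chapter~I, Lemma~2.1 and Proposition~5.6]{ET}.

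\begin{proposition}\label{sum}
Let $V$ be a Banach space and let $f_1,f_2\colon V\to(-\infty,+\infty]$ be convex and lower semicontinuous. If $f_1$ is bounded above near a point at which $f_2$ is finite, then $\partial(f_1+f_2)(v)=\partial f_1(v)+\partial f_2(v)$ for all $v\in V$.
\end{proposition}

The second is the KKM lemma in the form given by Fan~\cite[Lemma~1]{Fan}.

\begin{theorem}\label{KKM}
Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $T(y)$, $y\in C$, be closed subsets of $C$. Suppose that the convex hull of any finitely many points $y_1,\dots,y_m\in C$ is contained in $T(y_1)\cup\dots\cup T(y_m)$. Then $\bigcap_{y\in C}T(y)\ne\emptyset$.
\end{theorem}

Section~\ref{S2} contains the hypotheses, the theorem and its proof, followed by the hemivariational case. Section~\ref{S3} records which parts of the hypotheses were used.

\section{Existence and compactness results}\label{S2}

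In this section we show that the solution set of Problem~\ref{P} is nonempty and compact under the following hypotheses, for which we keep the labels of~\cite{ZR}. We write $\W$ for $D(\sL)$ with the norm $\|x\|_X+\|\sL x\|_{X^*}$, and we fix $1<p<\infty$.

\begin{itemize}
\item[H($\sK$):] The set $\sK\subset X$ is nonempty, closed and convex.
\item[H($\sL$):] The operator $\sL\colon D(\sL)\subset X\to X^*$ is linear and maximal monotone, and its domain is dense.
\item[H($\sM$):] The values of $\sM\colon\sK\to2^{\sK}$ are closed and convex, and $0\in\Int\bigcap_{w\in\sK}\sM(w)$. Moreover, whenever $w_n\in\sK\cap\W$ and $w_n\wto w$ in $\W$:
\begin{itemize}
\item[(i)] if $x_n\in\sM(w_n)\cap\W$ and $x_n\wto x$ in $\W$, then $x\in\sM(w)$;
\item[(ii)] for each $z\in\sM(w)\cap\W$ there are a subsequence $\{w_{n_k}\}$ and points $z_k\in\sM(w_{n_k})$ with $z_k\to z$ in $X$.
\end{itemize}
\item[H($\sF$):] The map $\sF\colon X\to X^*$ is bounded, monotone and hemicontinuous. For some $c_\sF>0$ and $d_\sF\ge0$ we have $\langle\sF(x),x\rangle_X\ge c_\sF\|x\|_X^p-d_\sF$ on $X$.
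\item[H($\sG$):] The values of $\sG\colon Y\to2^{Y^*}$ are nonempty, closed and convex, and its graph is sequentially closed for the strong topology of $Y$ and the weak topology of $Y^*$. For some $c_\sG,d_\sG\ge0$ we have $\|\xi\|_{Y^*}\le c_\sG\|z\|_Y^{p-1}+d_\sG$ whenever $\xi\in\sG(z)$.
\item[H($\sE$):] $\sE\in X^*$.
\item[H($\gamma$):] The map $\gamma\colon X\to Y$ is linear and continuous, and it is compact as a map from $\W$ to $Y$.
\item[H($\Psi$):] The function $\Psi\colon X\times X\to\mathbb R$ has four properties:
\begin{itemize}
\item[(i)] each $\Psi(x,\cdot)$ is convex and lower semicontinuous;
\item[(ii)] there are $0<\eta<p$ and a bounded $b_\Psi\colon X^3\to[0,\infty)$ with
\[
\Psi(x,y_1)-\Psi(x,y_2)\le b_\Psi(x,y_1,y_2)\|y_1-y_2\|_X^\eta\quad\text{on }X^3,
\]
and $b_\Psi(z,0,x)/\|x\|_X^{p-\eta}\to0$ as $\|x\|_X\to\infty$, uniformly for $z$ in bounded sets;
\item[(iii)] if $w_n,x_n,y_n\in\sK\cap\W$, $w_n\wto w$ and $x_n\wto x$ in $\W$, and $y_n\to y$ in $X$, then
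\[
\limsup_{n\to\infty}\big(\Psi(w_n,y_n)-\Psi(w_n,x_n)\big)\le\Psi(w,y)-\Psi(w,x);
\]
\item[(iv)] there are $c_\Psi,d_\Psi,e_\Psi\ge0$ and $1\le\beta<p$ such that, for all $x,y\in X$, the function $\Psi(x,\cdot)$ is subdifferentiable at $0$, $|\Psi(x,0)|\le e_\Psi$, and $\Psi(x,y)\ge-c_\Psi\|y\|_X^\beta-d_\Psi$.
\end{itemize}
\end{itemize}

\begin{remark}\label{R1}
Condition H($\sM$)(ii) is invoked by name in Steps~1 and~4 of the proof of \cite[Theorem~2.2]{ZR}, and a version of it is printed later in that paper as part of H($\sM$)$'$. It cannot be dropped. Take $X=Y=\mathbb R$, $p=2$, $\sK=[-2,2]$, $\sL=0$, $\sF(x)=\gamma x=x$, $\sG\equiv\{0\}$, $\Psi\equiv0$, $\sE=2$, and
\[
\sM(w)=[-1,2]\ \text{ for }w\le\tfrac32,\qquad \sM(w)=[-1,1]\ \text{ for }w>\tfrac32 .
\]
The graph of $\sM$ is the union of two closed rectangles. All hypotheses except H($\sM$)(ii) hold, and so does \eqref{small} below, with $c_\sG=0$. Problem~\ref{P} requires $x$ to be the point of $\sM(x)$ nearest to $2$. This point is $2$ if $x\le\frac32$ and $1$ if $x>\frac32$, so there is no solution.
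\end{remark}

We can now state the theorem of Zeng and R\u adulescu.

\begin{theorem}\label{main}
Assume \textup{H($\sK$), H($\sL$), H($\sM$)} including \textup{(ii)}, \textup{H($\sF$), H($\sG$), H($\sE$), H($\gamma$), H($\Psi$)}, and
\begin{equation}\label{small}
c_\sF>c_\sG\|\gamma\|^p .
\end{equation}
Then the solution set $S$ of Problem~\ref{P} is a nonempty weakly compact subset of $\W$. Suppose in addition that $\sF$ has the $(S_+)$-property with respect to $\sL$, that is, $x_n\wto x$ in $\W$ and $\limsup_n\langle\sF(x_n),x_n-x\rangle_X\le0$ imply $x_n\to x$ in $X$. Then $S$ is compact in $X$.
\end{theorem}

The assumptions of the first part of Theorem~\ref{main} are in force from now on. Fix $d_0>0$ such that $B_X(d_0)\subset\sM(w)$ for all $w\in\sK$. By convexity,
\begin{equation}\label{cone}
tz+B_X\big((1-t)d_0\big)\subset\sM(w)\qquad\text{for }w\in\sK,\ z\in\sM(w),\ 0\le t<1.
\end{equation}
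Let $\sA:=\sL+\sF$, a monotone map on $\W$, and collect the remaining terms in
\[
\Phi(x,y):=\max_{\xi\in\sG(\gamma x)}\langle\xi,\gamma(y-x)\rangle_Y-\langle\sE,y-x\rangle_X+\Psi(x,y)-\Psi(x,x),\qquad x,y\in X.
\]
The maximum is attained because $\sG(\gamma x)$ is weakly compact. The function $\Phi(x,\cdot)$ is convex and lower semicontinuous, and $\Phi(x,x)=0$. By H($\sG$) and H($\Psi$)(ii), $\Phi$ is bounded above on bounded sets.

By maximal monotonicity, the graph $\Gr\sL$ is a closed subspace of $X\times X^*$, so $\W$ is a separable reflexive Banach space. Hence, for $R>0$, the closed bounded convex set
\[
C_R:=\{x\in\sK\cap\W:\ \|x\|_X\le R,\ \|\sL x\|_{X^*}\le R\},
\]
which contains $0$, is compact and metrizable in the weak topology of $\W$. We consider the following truncation of Problem~\ref{P}.

\begin{problem}\label{PR}
For $R>0$, find $x\in C_R\cap\sM(x)$ satisfying
\begin{equation}\label{trunc}
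\langle\sA x,y-x\rangle_X+\Phi(x,y)\ge0
\end{equation}
for every $y\in C_R\cap\sM(x)$.
\end{problem}

Clearly every $x\in S\cap C_R$ solves Problem~\ref{PR}. The first lemma gives the converse for large $R$.

\begin{lemma}\label{L1}
There is $R_0>0$ such that, for every $R>R_0$, each solution of Problem~\ref{PR} belongs to $S\cap C_{R_0}$.
\end{lemma}

\begin{proof}
Let $x$ solve Problem~\ref{PR}. We take $y=0$ in \eqref{trunc} and use $\langle\sL x,x\rangle_X\ge0$, H($\sF$), H($\sG$) and H($\Psi$)(iv) to get
\[
(c_\sF-c_\sG\|\gamma\|^p)\|x\|_X^p\le(\|\sE\|_{X^*}+d_\sG\|\gamma\|)\|x\|_X+c_\Psi\|x\|_X^\beta+d_\sF+d_\Psi+e_\Psi .
\]
By \eqref{small}, $\|x\|_X\le r$ for some $r>0$ independent of $x$ and $R$. Choose an upper bound $c>0$ for $\langle\sF(z),y-z\rangle_X+\Phi(z,y)$ over $z\in B_X(r)$ and $y\in B_X(d_0)$. Set $R_0:=\max\{r,c/d_0\}$ and suppose that $R>R_0$.

\smallskip\noindent
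$\bullet$ \textbf{A Lagrange multiplier.} Define convex lower semicontinuous functions on $X$ and on $X\times X^*$ by
\begin{align*}
\varphi(y)&:=\langle\sF(x),y-x\rangle_X+\Phi(x,y)+I_{\sM(x)}(y),\\
\psi(y,y^*)&:=\langle\sL x,y-x\rangle_X+\varphi(y)+I_{B_{X^*}(R)}(y^*).
\end{align*}
Then $\varphi(x)=\psi(x,\sL x)=0$ and $\varphi\le c$ on $B_X(d_0)$. In particular, $\psi$ is bounded above near $(0,0)\in\Gr\sL$. By \eqref{trunc}, $\psi(y,\sL y)\ge0$ for all $y\in\W$ with $\|y\|_X\le R$. Since $\|x\|_X<R$, the point $(x,\sL x)$ is a local, hence global, minimizer of $\psi+I_{\Gr\sL}$. By Proposition~\ref{sum}, some $(w,v)\in\partial\psi(x,\sL x)\subset X^*\times X$ annihilates $\Gr\sL$:
\begin{equation}\label{ann}
\langle w,y\rangle_X+\langle\sL y,v\rangle_X=0\qquad\text{for all }y\in\W .
\end{equation}
Varying $y$ and $y^*$ separately in the subgradient inequality for $\psi$, we find
\begin{equation}\label{mult}
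u:=w-\sL x\in\partial\varphi(x),\qquad\langle\sL x,v\rangle_X\ge R\|v\|_X .
\end{equation}

\smallskip\noindent
$\bullet$ \textbf{The multiplier vanishes.} With $y=x$, \eqref{ann} gives $\langle u,x\rangle_X=-\langle\sL x,x\rangle_X-\langle\sL x,v\rangle_X\le0$. Therefore $\langle u,y\rangle_X\le\langle u,y-x\rangle_X\le\varphi(y)\le c$ for $y\in B_X(d_0)$, and so $\|u\|_{X^*}\le R_0$.

Next, $\langle w,v\rangle_X\le0$. Otherwise \eqref{ann} would give
\[
\langle\sL y-w,y-v\rangle_X=\langle\sL y,y\rangle_X+\langle w,v\rangle_X>0\qquad\text{for all }y\in\W .
\]
Maximality of $\sL$ would force $v\in\W$, and $y=v$ would yield $0>0$. Consequently
\[
R\|v\|_X\le\langle\sL x,v\rangle_X=\langle w-u,v\rangle_X\le R_0\|v\|_X ,
\]
so $v=0$. Since $\W$ is dense in $X$, \eqref{ann} now gives $w=0$. Thus $-\sL x=u\in\partial\varphi(x)$ and $x\in C_{R_0}$.

\smallskip\noindent
$\bullet$ \textbf{Choice of $\xi$.} The set $\gamma^*\sG(\gamma x)\subset X^*$ is convex and weakly compact. By the separation theorem, it is the subdifferential at $x$ of the continuous convex function $g(y):=\max_{\xi\in\sG(\gamma x)}\langle\gamma^*\xi,y-x\rangle_X$. The function $\varphi-g$ differs from $\Psi(x,\cdot)+I_{\sM(x)}$ by a continuous affine function. Hence Proposition~\ref{sum} provides $\xi\in\sG(\gamma x)$ with $-\sL x-\gamma^*\xi\in\partial(\varphi-g)(x)$. This says exactly that \eqref{QVI} holds for all $y\in\sM(x)$, so $x\in S$.
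\end{proof}

The second lemma contains the continuity properties that we need. The test element $y$ stays fixed in it.

\begin{lemma}\label{L2}
Let $x_n\in\sK\cap\W$, $x_n\wto x$ in $\W$, and $y\in\W\cap\Int\sM(x)$. Then, along a subsequence,
\[
y\in\Int\sM(x_n)\qquad\text{and}\qquad\limsup_{n\to\infty}\Phi(x_n,y)\le\Phi(x,y).
\]
\end{lemma}

\begin{proof}
Write $y=tz$ with $0<t<1$ and $z\in\sM(x)\cap\W$. By H($\sM$)(ii), along a subsequence there are $z_n\in\sM(x_n)$ with $tz_n\to y$ in $X$. Then \eqref{cone} shows that $y\in\Int\sM(x_n)$ for large $n$.

Let $\xi_n\in\sG(\gamma x_n)$ attain the maximum in $\Phi(x_n,y)$. By H($\gamma$), $\gamma x_n\to\gamma x$ in $Y$. By H($\sG$), $\xi_n\wto\xi\in\sG(\gamma x)$ along a further subsequence. Hence $\langle\xi_n,\gamma(y-x_n)\rangle_Y\to\langle\xi,\gamma(y-x)\rangle_Y$. Now apply H($\Psi$)(iii) with $w_n=x_n$ and $y_n=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
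Fix $R>R_0$ and give $C:=C_R$ the weak topology of $\W$. For $y\in C$, let $T(y)$ be the set of all $x\in C$ for which the following implication is true:
\begin{equation}\label{T}
y\in\Int\sM(x)\quad\Longrightarrow\quad x\in\sM(x)\ \text{ and }\ \langle\sA y,y-x\rangle_X+\Phi(x,y)\ge0 .
\end{equation}
We proceed in three steps.

\smallskip\noindent
\textbf{Step 1.} \emph{The set $\bigcap_{y\in C}T(y)$ is nonempty and weakly compact.}

Let $x_n\in T(y)$ and $x_n\wto x$ in $\W$, and suppose that $y\in\Int\sM(x)$. Along the subsequence given by Lemma~\ref{L2}, the points $x_n$ satisfy the right-hand side of \eqref{T}. By H($\sM$)(i) and the same lemma, so does $x$. Thus $T(y)$ is closed.

Now let $x=\sum_i\lambda_iy_i$ be a convex combination of points of $C$. If $y_i\notin\Int\sM(x)$ for some $i$, then $x\in T(y_i)$. Otherwise $x\in\sM(x)$, because $\sM(x)$ is convex. Moreover, monotonicity of $\sA$ and convexity of $\Phi(x,\cdot)$ give
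\[
\sum_i\lambda_i\big[\langle\sA y_i,y_i-x\rangle_X+\Phi(x,y_i)\big]\ge\sum_i\lambda_i\langle\sA x,y_i-x\rangle_X+\Phi(x,x)=0 .
\]
So one of the brackets is nonnegative, and again $x\in T(y_i)$ for some $i$. By Theorem~\ref{KKM} the intersection is nonempty, and it is a closed subset of the compact set $C$.

\smallskip\noindent
\textbf{Step 2.} \emph{The solution set $S$ equals $\bigcap_{y\in C}T(y)$.}

Any $x\in S$ solves Problem~\ref{PR} for all sufficiently large radii, so $x\in C_{R_0}\subset C$ by Lemma~\ref{L1}. By \eqref{trunc} and the monotonicity of $\sA$, it lies in every $T(y)$.

Conversely, let $x$ lie in every $T(y)$. From $x\in T(0)$ we get $x\in\sM(x)$. Let $y\in C\cap\Int\sM(x)$ and $0<t<1$. The point $y_t:=x+t(y-x)$ also belongs to $C\cap\Int\sM(x)$, so
\[
0\le\langle\sA y_t,y_t-x\rangle_X+\Phi(x,y_t)\le t\big[\langle\sA y_t,y-x\rangle_X+\Phi(x,y)\big].
\]
Divide by $t$ and let $t\downarrow0$. Since $\sL$ is linear and $\sF$ is hemicontinuous, we obtain \eqref{trunc}. For an arbitrary $y\in C\cap\sM(x)$, apply this to $sy$ with $0<s<1$, which lies in $C\cap\Int\sM(x)$ by \eqref{cone}. Then use $\Phi(x,sy)\le s\Phi(x,y)+(1-s)\Phi(x,0)$ and let $s\uparrow1$. Hence $x$ solves Problem~\ref{PR}, and $x\in S$ by Lemma~\ref{L1}.

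\smallskip\noindent
\textbf{Step 3.} \emph{Under the $(S_+)$-property, $S$ is compact in $X$.}

Let $\{x_n\}\subset S$. By Steps~1 and~2 and the boundedness of $\sF$, we may pass to a subsequence such that $x_n\wto x\in S$ in $\W$ and $\ell:=\lim_n\langle\sF(x_n),x_n-x\rangle_X$ exists. Put $m:=\sup_n|\langle\sF(x_n),x\rangle_X|<\infty$ and fix $0<t<1$. By \eqref{cone}, Lemma~\ref{L2} applies to $y=tx$. Along the resulting subsequence, $tx$ is an admissible test element for $x_n$, and the monotonicity of $\sL$ gives
\[
\langle\sF(x_n),x_n-tx\rangle_X\le\langle\sL(tx),tx-x_n\rangle_X+\Phi(x_n,tx).
\]
Passing to the upper limit, we get
\[
\ell-(1-t)m\le-t(1-t)\langle\sL x,x\rangle_X+\Phi(x,tx)\le(1-t)\Phi(x,0).
\]
Letting $t\uparrow1$ shows that $\ell\le0$. The $(S_+)$-property yields $x_n\to x$ in $X$.
\end{proof}

We close the section with the hemivariational case, which is also considered in~\cite{ZR}. For a locally Lipschitz function $J\colon Y\to\mathbb R$, let $J^0$ and $\partial_CJ$ denote Clarke's directional derivative and subdifferential.

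\begin{corollary}
Suppose that the hypotheses of the first part of Theorem~\ref{main} hold with $\sG=\partial_CJ$. Then $S$ coincides with the set of all $x\in\sM(x)\cap D(\sL)$ such that
\[
\langle\sL x+\sF(x)-\sE,y-x\rangle_X+J^0(\gamma x;\gamma(y-x))\ge\Psi(x,x)-\Psi(x,y)
\]
for every $y\in\sM(x)\cap D(\sL)$. In particular, Theorem~\ref{main} applies to this set.
\end{corollary}

\begin{proof}
Since $J^0(z;\cdot)$ is the support function of $\partial_CJ(z)$ \cite[Proposition~2.1.2]{Clarke}, the displayed inequality is \eqref{trunc}. So it holds for every $x\in S$. Conversely, a point $x$ as in the statement solves Problem~\ref{PR} for all large $R$, and Lemma~\ref{L1} gives $x\in S$.
\end{proof}

\section{Conclusions}\label{S3}

Under the hypotheses of~\cite{ZR}, completed by H($\sM$)(ii), the solution set of Problem~\ref{P} is the intersection of the sets $T(y)$ defined by \eqref{T}. Existence and weak compactness follow from this one description, and strong compactness under the $(S_+)$-property follows by testing with $tx$.

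Because no variable is frozen, the proof uses less than was assumed. Condition H($\sM$)(i) enters only with $x_n=w_n$, that is, as sequential weak closedness in $\W$ of the fixed point set of $\sM$. Condition H($\Psi$)(iii) enters only with $w_n=x_n$ and a constant sequence $y_n$. Condition H($\Psi$)(ii) serves only to bound $\Psi(x,y)-\Psi(x,x)$ from above on bounded sets, so the growth restriction on $b_\Psi$ is not needed. Theorem~\ref{main} therefore remains true with these three conditions weakened accordingly. The optimal control problem, which is treated in~\cite{ZR} as an application of the existence theorem, has not been considered here.

\begin{thebibliography}{99}

\bibitem{Brezis} H.~Br\'ezis, On some degenerate nonlinear parabolic equations, in: \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part~1, Amer. Math. Soc., 1970, 28--38.

\bibitem{CAY} O.~Chadli, Q.H.~Ansari, J.-C.~Yao, Mixed equilibrium problems and anti-periodic solutions for nonlinear evolution equations, \emph{J. Optim. Theory Appl.} 168 (2016), 410--440.

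\bibitem{Clarke} F.H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{CHS} J.~Cotrina, A.~Hantoute, A.~Svensson, Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116.

\bibitem{ET} I.~Ekeland, R.~Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, Amsterdam, 1976.

\bibitem{Fan} K.~Fan, A generalization of Tychonoff's fixed point theorem, \emph{Math. Ann.} 142 (1961), 305--310.

\bibitem{HS} P.~Hartman, G.~Stampacchia, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115 (1966), 271--310.

\bibitem{KS} C.~Kanzow, D.~Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, \emph{SIAM J. Optim.} 29 (2019), 3174--3200; arXiv:1810.00406.

\bibitem{Lions} J.-L.~Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, Paris, 1969.

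\bibitem{LS} J.-L.~Lions, G.~Stampacchia, Variational inequalities, \emph{Comm. Pure Appl. Math.} 20 (1967), 493--519.

\bibitem{MYZ} S.~Mig\'orski, J.-C.~Yao, S.~Zeng, A class of elliptic quasi-variational-hemivariational inequalities with applications, arXiv:2309.04609.

\bibitem{Minty} G.J.~Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{PYLM} Z.~Peng, G.~Yang, Z.~Liu, S.~Mig\'orski, Inverse problems for evolutionary quasi-variational hemivariational inequalities with application to mixed boundary value problems, \emph{Izv. Math.} 88 (2024), 988--1011.

\bibitem{YP} N.C.~Yannelis, N.D.~Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, \emph{J. Math. Econom.} 12 (1983), 233--245.

\bibitem{ZR} S.~Zeng, V.D.~R\u adulescu, A new class of evolution multivalued quasi-variational inequalities I: existence and nonsmooth optimal control, arXiv:2405.17810 (2024). All references are to this arXiv version.

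\end{thebibliography}

\end{document}
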